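# Shallow ReLU Networks Are Wide, Even with Infinite Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Villani and Schoots convert any ReLU network into one with three hidden layers and infinite weights. We prove that the smallest such network for the median of $n$ numbers has $n^{2-o(1)}$ neurons, and that the maximum, which has only $n$ linear regions, needs $n^{5/3-o(1)}$. The best previous exponent was $4/3$, and it applied only to finite weights. The proof removes hidden layers two at a time and improves the known bound at every fixed depth from three hidden layers onwards.

## 1 Introduction

A shallow copy of a deep network is only useful if it is not too wide. The construction of Villani and Schoots (2023) spends a first-layer neuron on each half-space that bounds a region, and its second layer only adds these tests up. We ask how much a more inventive second layer could save.

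We contribute the following:

1. Lower bounds for the median and the maximum at every fixed depth, allowing arbitrary real and infinite weights (Section 3);
2. A method that makes two hidden layers affine at once, by treating second-layer gradients as low-degree functions of a random ordering (Section 4); and
3. Constructions showing that the exponent for the median is optimal at three hidden layers, and at every depth when general gates are allowed (Section 5).

The closest earlier work is by Safran, Reichman and Valiant (2024) and Safran (2026). They restrict a network for the maximum to inputs on which its first layer is affine. Safran repeats this layer by layer, much as Valiant (1975) treats rounds of comparisons. We follow that outline, but remove two layers for about the price of one. The resulting exponents of $n$ are:

| Hidden layers | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Maximum, finite weights (Safran 2026) | 2 | 4/3 | 8/7 | 16/15 |
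| Maximum, this paper | 2 | 5/3 | 5/4 | 25/21 |
| Median, this paper | 2 | 2 | 4/3 | 4/3 |

Brunck et al. (2026) and Zimmermann (2026) show that two hidden layers with finite weights always suffice, so the remaining question is size. Exponential lower bounds are known for functions with exponentially many linear models (Telgarsky 2016), whereas our functions have only $n$. Exactness matters: Dutta, Safran and Valiant (2026) approximate the median under the uniform distribution with constant depth and linear width.

## 2 Background

Write $\sigma(t)=\max\{0,t\}$. Layers always means hidden layers, and the *size* of a network is its number of hidden neurons. At fixed depth, size and width differ by a constant factor.

An *extended network* is a ReLU network in which weights between hidden neurons may be $-\infty$, with $\infty\cdot0=0$ and $\sigma(-\infty)=0$.

**Proposition 1** (Villani and Schoots 2023). *Suppose a ReLU network $\mathbb R^n\to\mathbb R$ is affine on each of $p$ convex regions, specified by $k$ half-spaces in total. Then an extended network with three layers and width at most $\max\{2n+k,2n+p,2p\}$ agrees with it on the interior of every region.*

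**Proposition 2** (Safran 2026). *For fixed $L\ge2$, a finite-weight ReLU network with $L$ layers that computes the maximum on $[0,1]^n$ has width $\Omega(n^{1+1/(2^{L-1}-1)})$.*

Our lower bounds hold in a larger class.

**Definition 1 (Gated network).** Each neuron has a pre-activation $z$, which is a real affine function of the input and of the outputs of earlier layers. The neuron outputs $\lambda z+\lambda'$. The reals $\lambda,\lambda'$ may depend arbitrarily on the sign of $z$ and on the signs of all pre-activations in earlier layers, with signs taken in $\{-1,0,1\}$. The network outputs an affine function of the input and of all neuron outputs.

Every extended network is gated. Indeed, let $z$ be the finite part of a neuron's input. The neuron outputs $z$ if $z>0$ and all activations reaching it through infinite weights vanish, and outputs $0$ otherwise. By induction, signs determine which activations vanish. Threshold neurons and skip connections are also covered.

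Let $\mathrm{med}_n(x)$ be the $\lceil n/2\rceil$-th smallest coordinate of $x$. Throughout, $f_n$ is either $\max_n$ or $\mathrm{med}_n$.

**Definition 2 (Local computation).** A network *computes $f_n$ locally* if it equals $f_n$ almost everywhere on some open set meeting the diagonal $\{x_1=\dots=x_n\}$.

> **Example 1.** Take disjoint index sets $A,B$ and a further index $w$. The second-layer pre-activation
> $$z=\sum_{u\in A}\sigma(x_u-x_w)-\sum_{v\in B}\sigma(x_v-x_w)$$
> equals $x_u-x_v$ whenever $u\in A$ and $v\in B$ are the only indices in $A\cup B$ with values above $x_w$. One second-layer neuron can therefore make $|A||B|$ different comparisons. Our proof must show that such neurons rarely succeed.

## 3 Lower Bounds for the Median and the Maximum

**Theorem 1.** *Fix $L\ge2$. A gated network with $L$ layers that computes $f_n$ locally has size at least $n^{1+1/(\kappa-1)-o(1)}$, where*
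$$\kappa=\begin{cases}2^{\lfloor L/2\rfloor}&\text{for the median,}\\ (5/2)^r&\text{for the maximum, if }L=2r+1,\\ 2\,(5/2)^r&\text{for the maximum, if }L=2r+2.\end{cases}$$

The plan is to tie a set $S$ of coordinates and freeze the others at values that make the first layers affine.

Let $F_S$ be the subspace on which the coordinates in $S$ are equal. Call $y\in F_S$ *admissible* if no other coordinate equals their common value, and the number of smaller coordinates is

- $n-|S|$ for the maximum;
- $\lceil n/2\rceil-\lceil|S|/2\rceil$ for the median.

The admissible points form a relatively open subset of $F_S$ whose closure contains the diagonal.

**Lemma 1.** *Let a gated network equal $f_n$ almost everywhere on an open set $\Omega$. For almost every admissible $y\in F_S\cap\Omega$, freezing the coordinates outside $S$ at $y$ gives a network that computes $f_{|S|}$ locally. If the pre-activations of the first $j$ layers have constant signs near $y$, these layers can be deleted.*

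*Proof.* Near $y$, the restriction of $f_n$ is $f_{|S|}$. By Fubini's theorem, agreement almost everywhere passes to almost every slice. Layers with constant signs have affine outputs, which can be absorbed into later pre-activations and the output. ∎

The main step is proved in Section 4.

**Proposition 3.** *Fix $0<\varepsilon<1$, let $n$ be sufficiently large, and let $N\ge n$. Suppose a gated network with $L\ge2$ layers and size at most $N$ computes $f_n$ locally. In each case below, provided $s\ge3$, a gated network with $L'$ layers and size at most $N$ computes $f_s$ locally.*

- *(a) For the median: $L'=L-2$ and $s=\lfloor n^{2-\varepsilon}/N\rfloor$.*
- *(b) For the maximum: $L'=L-2$ and $s=\lfloor n^{5/2-\varepsilon}/N^{3/2}\rfloor$.*
- *(c) For the maximum: $L'=L-1$ and $s=\lfloor n^{2-\varepsilon}/N\rfloor$.*

*Proof of Theorem 1.* We first rule out networks with at most one layer, extending an observation of Mukherjee and Basu (2017). Call a first-layer pre-activation *balanced* if it is nonzero and vanishes on the diagonal. It is then a linear form whose coefficients sum to zero.

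Near a generic diagonal point $y$, all other first-layer pre-activations have constant sign. Any affine combination of the input and first-layer outputs therefore has gradient
$$\ell+\sum_{h\text{ balanced}}a_h\,\operatorname{sgn}(h(x))\,\nabla h\tag{1}$$
off the zero sets of the balanced forms, for a fixed vector $\ell$ and fixed reals $a_h$.

The gradients at $y+v$ and $y-v$ thus sum to $2\ell$ for almost all small $v$. For $\max_3$ this sum is $e_{\arg\max v}+e_{\arg\min v}$. For $\mathrm{med}_3$ it is $2e_u$, where $v_u$ is the middle coordinate. Neither is constant. By Lemma 1, no network with at most one layer computes $f_s$ locally for $s\ge3$.

Now suppose that size $N=n^\beta$ suffices for arbitrarily large $n$, where $1<\beta<\kappa/(\kappa-1)$. For the median, apply (a) $\lfloor L/2\rfloor$ times. For the maximum, apply (b) $r$ times, followed by (c) if $L$ is even.

If the current number of variables is $n^e$, a step multiplies $\beta-e$ by $2$ in cases (a) and (c), and by $5/2$ in case (b), up to an additive $O(\varepsilon)$. The final exponent is
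$$\beta-\kappa(\beta-1)-O_L(\varepsilon),$$
which is positive for small $\varepsilon$. Hence every step applies for large $n$. We end with at most one layer and at least three variables, a contradiction. ∎

The maximum has $p=n$ regions and a deep network of size $O(n)$, which gives the following limit on Proposition 1.

**Corollary 1.** *For no $\gamma<5/3$ can the width in Proposition 1 be replaced by $O((n+p)^\gamma)$.*

The median has $n$ linear models, and its regions are specified by the $k=n(n-1)$ half-spaces $x_u>x_v$. Proposition 4 below gives the upper bound in the next statement.

**Corollary 2.** *The smallest three-layer extended network for $\mathrm{med}_n$ has size between $n^{2-o(1)}$ and $n^2+7n$. In particular, it needs $k^{1-o(1)}$ neurons.*

## 4 Removing Two Layers at Once

### 4.1 Correspondence between Gradients and Orderings

A *word* on a finite set $V$ is a nonempty sequence of distinct elements. Subsequences need not be contiguous.

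**Definition 3 (Rule and charge).** A *rule of degree at most $j$* is a real function $\alpha$ on words that vanishes on words longer than $j$. Its *terms* are the words on which it is nonzero. The *charge* of an element $w$ in a sequence $\pi$ is
$$\gamma_w(\pi)=\sum_{\substack{\mu\text{ a subsequence of }\pi\\ \mu\text{ ends in }w}}\alpha(\mu).$$
A sequence is *silent* if all its charges vanish.

For a sequence $\rho$ and a set $U$ disjoint from it, the *residual rule* on $U$ is
$$\alpha_{\rho,U}(\nu)=\sum_\mu\alpha(\mu\nu),$$
summed over all subsequences $\mu$ of $\rho$, including the empty one. It gives the charges of the elements of $U$ when they immediately follow $\rho$. Residuals can be taken in stages, and two further properties are immediate.

- **(R1)** Each term of the residual is a suffix of a term of $\alpha$.
- **(R2)** If $\alpha$ has degree at most $j$, the residual agrees with $\alpha$ on words of length $j$ in $U$.

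Let $\pi$ order the input coordinates. For a balanced form $h=\sum_u h_ux_u$, put $\operatorname{sgn}_\pi(h)=-\operatorname{sgn}(h_w)$, where $w$ is the first element of its support in $\pi$. Let $G$ be the graph joining two coordinates when they lie in the support of a common balanced form.

**Lemma 2.** *Suppose all balanced forms have support size at most $c$. After substituting $\operatorname{sgn}_\pi$ for the signs in (1), the coordinates of (1) are the charges of a rule of degree at most $c$ that does not depend on $\pi$. Every term of this rule is a clique of $G$.*

*Proof.* The vector $\ell$ contributes words of length one. Let $h$ have support $T\ni w$. Its contribution to coordinate $w$ is a function $\phi(\mu)$ of the word $\mu$ formed by the elements of $T$ up to and including $w$. Define $\alpha$ on such words recursively by length, so that $\phi(\mu)$ is the sum of $\alpha$ over the subsequences of $\mu$ ending in $w$. Add the resulting rules over all $h$ and $w$. ∎

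From now on $c$ is fixed, $n$ is large, and $A\lesssim B$ means $A\le C(\log n)^CB$ with $C$ depending only on $c$. In the next two lemmas, $\alpha$ is a rule of degree at most $c$ on $m\le n$ elements, which are ordered uniformly at random.

**Lemma 3.** *Let $J$ be a window of $s\ge1$ consecutive positions, with $a$ positions before it and $b$ after it. Let $P_i$ be the probability that all charges outside $J$ vanish and at least $i$ charges are nonzero. Then*
$$P_1\lesssim\frac sm,\qquad P_2\lesssim\frac{s^2}{(a+s)(b+s)}.$$
*(Proof in the Appendix.)*

For a central window, $P_2\lesssim(s/m)^2$. Up to logarithms, a second-layer neuron is then no more likely to be supported in the window than a fixed comparison $x_u-x_v$. For a final window this fails, because of Example 1. The next lemma isolates that exception.

Fix a graph in which every term of $\alpha$ is a clique. Call a rule *spread* if two elements occurring in its terms have distance at least three in this graph.

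**Lemma 4.** *Let $\rho$ be the first $m-s$ elements in order, and let $U$ be the set of the last $s$. Then*
$$\Pr[\rho\text{ is silent and }\alpha_{\rho,U}\ne0]\lesssim s/m,$$
$$\Pr[\rho\text{ is silent and }\alpha_{\rho,U}\text{ is spread}]\lesssim(s/m)^2.$$
*(Proof in the Appendix.)*

### 4.2 Proof of Proposition 3

In every case, $s\ge3$ implies $N\le n^2$.

**Reducing supports.** Put $m=\lceil n^{1-\varepsilon/4}\rceil$ and $c=\lceil12/\varepsilon\rceil$. A random $m$-element set $V$ contains a given support of size greater than $c$ with probability at most $(m/n)^c$. Since $N(m/n)^c<1$, some $V$ contains no such support of a first-layer pre-activation.

Apply Lemma 1 at a generic admissible point of $F_V$. A first-layer pre-activation that vanishes there vanishes on all of $F_V$, so it is supported in $V$. We obtain a network computing $f_m$ locally whose balanced forms have support size at most $c$. Its graph $G$ has at most $c^2N$ edges, and Lemma 2 assigns a rule to each second-layer neuron.

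**The target ordering.** We seek an ordering $\pi$ of $V$ and a set $S$ of $s$ consecutive elements. For the maximum, $S$ must come last. For the median, it must be preceded by $\lceil m/2\rceil-\lceil s/2\rceil$ elements. We require:

- **(i)** $S$ is independent in $G$.
- **(ii)** No second-layer charge vector is supported in $S$ and has two or more nonzero entries.

To see that this suffices, split $\pi$ into consecutive blocks $B_1,B_2,\dots$, where one block is $S$ and the rest are singletons. Take a generic diagonal point $t\mathbf1$ in the open set on which the network computes $f_m$, and consider
$$y=t\mathbf1-\sum_i\delta_i\mathbf1_{B_i},$$
with all $\delta_i>0$, and with $\delta_1$ and all ratios $\delta_{i+1}/\delta_i$ sufficiently small. These points are admissible and fill a relatively open subset of $F_S$.

By (i), the support of a balanced form $h$ meets each block at most once. Hence $\operatorname{sgn}h(y)=\operatorname{sgn}_\pi(h)\ne0$. Each second-layer pre-activation $z$ is therefore affine near these points, and its gradient is its charge vector.

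If the gradient is zero, $z$ has constant sign. Otherwise it is not orthogonal to $F_S$: a nonzero vector orthogonal to $F_S$ is supported in $S$ and has sum zero, which (ii) forbids. So $z(y)\ne0$ for generic $y$. Lemma 1 now deletes both layers. To delete only the first, (i) is enough.

We will use the following *sliding* observation. Suppose the elements of $S$ lie in a window $J$ and have no neighbours in $J$. Move them anywhere within $J$, keeping the relative order of all other elements. The order within every clique is unchanged, so every charge is unchanged.

**Case (a).** Order $V$ at random, and let $J$ consist of the $2s$ positions from $\lceil m/2\rceil-s+1$ to $\lceil m/2\rceil+s$. Call a neuron *confined* if its charges vanish outside $J$ and at least two are nonzero.

The expected number of edges inside $J$ is $O(Ns^2/m^2)$. By Lemma 3, the expected number of confined neurons is $\lesssim Ns^2/m^2$. Both are $o(s)$, because $Ns/m^2\le n^{-\varepsilon/2}$.

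Fix an ordering for which their sum is at most $s/2$. Discard both ends of each edge inside $J$, and one element with nonzero charge for each confined neuron. Choose $s$ remaining elements of $J$ as $S$ and slide them to the required positions. Conditions (i) and (ii) hold.

**Case (c).** Use the same argument with the last $2s$ positions, counting only edges.

**Case (b).** Put $D=N/m\ge1$ and $q=\lfloor m/(2\sqrt D)\rfloor$. The definition of $s$ gives $sn^{3\varepsilon/8}\le m/D^{3/2}$. Hence $q\to\infty$ and
$$Ds/q=O(n^{-3\varepsilon/8}).\tag{2}$$
Say that a neuron *survives* a prefix if the prefix is silent and the residual on the remaining elements is nonzero. Extending a prefix creates no new survivors.

First choose a random prefix that leaves $2q$ elements. The expected number of edges among them is $O(Nq^2/m^2)=O(q\sqrt D)$. By Lemma 4, the expected number of survivors is $\lesssim Nq/m=Dq$. By Markov's inequality, we can fix a prefix attaining both bounds.

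Append to it the $q$ remaining elements of largest degree in the induced graph. The other $q$ elements induce a graph $G'$ of maximum degree $O(\sqrt D)$. Call two of them *close* if their distance in $G'$ is at most two. There are $O(Dq)$ close pairs. By (R1), all residual terms are cliques of $G'$.

Now order these $q$ elements at random, and let $J$ be the last $2s$ positions. The expected number of close pairs in $J$ is $O(Ds^2/q)$. Call a neuron *dangerous* if it is silent before $J$ and its residual on $J$ is spread with respect to $G'$. By Lemma 4, the expected number of dangerous neurons is $\lesssim Dq(s/q)^2$. By (2), both expectations are $o(s)$.

Fix an ordering for which their sum is at most $s/2$. Discard both members of each close pair in $J$. For each dangerous neuron, discard one element with nonzero charge, if there is one. Choose $s$ remaining elements of $J$ as $S$. Then (i) holds.

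Suppose a charge vector were supported in $S$ with nonzero entries at $u\ne v$. Both elements occur in terms of the residual on $J$, and they are not close. The neuron would therefore be dangerous, and one of its charged elements would have been discarded. This proves (ii). Sliding $S$ to the end completes the proof. ∎

## 5 Implementation

We now give networks that test how sharp Theorem 1 is.

### 5.1 Networks with Infinite Weights

**Proposition 4.** *For every $j$, a three-layer extended network of size $n^2+7n$ computes the $j$-th smallest coordinate on all of $\mathbb R^n$.*

*Proof.* The **first layer** computes $x_u^\pm=\sigma(\pm x_u)$, and $\sigma(x_v-x_u)$ for $v<u$. Put $M=\sum_u(x_u^++x_u^-)$. The **second layer** copies the $x_u^\pm$ and computes, for $v<u$,
$$b_{uv}=\sigma\big(M-\infty\cdot\sigma(x_v-x_u)\big)=M\cdot\mathbf1[x_v\le x_u].$$
Let $r_u$ be the rank of $x_u$, with ties broken by index. Then
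$$\tau_u=M(r_u-j)=M(1-j)+\sum_{v<u}b_{uv}+\sum_{v>u}(M-b_{vu})$$
is affine in the second layer. The **third layer** and the output compute
$$\sum_u\big[\sigma(\tau_u+x_u^+)+\sigma(\tau_u-x_u^+)-\sigma(\tau_u+x_u^-)-\sigma(\tau_u-x_u^-)\big].$$
If $r_u=j$, the bracket equals $x_u$. Otherwise $|\tau_u|\ge M\ge|x_u|$ and it vanishes. The size is $2\binom n2+8n=n^2+7n$. ∎

The next construction is Valiant's two-round tournament, which Safran, Reichman and Valiant (2024) implement approximately with finite weights.

**Corollary 3.** *An extended network with four layers and size $O(n^{4/3})$ computes the maximum almost everywhere, whereas three layers require size $n^{5/3-o(1)}$.*

*Proof.* Away from ties, two layers with $O(g^2)$ neurons compute the maximum of $g$ numbers as
$$\sum_u\big[\sigma(x_u-\infty\cdot d_u)-\sigma(-x_u-\infty\cdot d_u)\big],\qquad d_u=\sum_v\sigma(x_v-x_u).$$
Apply this to groups of about $n^{1/3}$ inputs, and then to the $O(n^{2/3})$ results. The lower bound is Theorem 1. ∎

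The exponent $4/3$ of Proposition 2 would not separate these two depths.

### 5.2 Networks with General Gates

**Theorem 2.** *For every fixed $L\ge2$, the smallest gated network with $L$ layers that computes the median almost everywhere has size*
$$n^{1+1/(2^{\lfloor L/2\rfloor}-1)\pm o(1)}.$$
*(Proof in the Appendix.)*

The upper bound implements the selection algorithm of Pippenger (1987) with two layers per round.

## 6 Discussion

For the median, two gated layers are worth one round of comparisons, up to a factor $n^{o(1)}$, and an odd final layer does not change the exponent. This holds even though second-layer neurons may take arbitrary real combinations of first-layer outputs. At the depth used by Villani and Schoots, the size must be essentially that of testing every bounding half-space.

### 6.1 Limitations

For the maximum at three layers, we do not close the gap between exponents $5/3$ and $2$. The loss comes from neurons like Example 1, in which two coordinates are compared through a common neighbour.

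The upper bound of Theorem 2 uses arbitrary gates, so beyond three layers it says nothing about networks whose only gates are infinite weights. Finite-weight networks may need to be much larger than our bounds.

## Appendix

### A.1 Proofs for Section 4

We lower the degree of a rule by conditioning on a small set that meets all its longest terms. The underlying alternative, between many disjoint terms and a small cover, is familiar from anti-concentration for polynomials (Razborov and Viola 2013).

**Lemma 5.** *For a nonzero rule of degree at most $c$, a random ordering is silent with probability at most $1-\eta$, where $\eta=2^{-c}/c!$.*

*Proof.* Give each element $u$ an independent uniform $\tau_u\in[0,1/2]$ and an independent fair bit $b_u$. Order the elements by $\tau_u+(1-b_u)/2$. Fix a term $\mu$, ending in $w$. Given $\tau$,
$$b_w\gamma_w=\sum_\nu\alpha(\nu)\prod_{u\in\nu}b_u,$$
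where $\nu$ ranges over words ending in $w$ along which $\tau$ increases. Distinct such words have distinct underlying sets.

With probability at least $1/c!$, the word $\mu$ is among them. The sum is then a nonzero multilinear polynomial of degree at most $c$ in the bits. It is nonzero with probability at least $2^{-c}$, as one sees by fixing all bits outside a longest monomial. ∎

**Lemma 6.** *Let $\alpha$ have degree at most $j$ on $m\le n$ elements, where $1\le j\le c$. Let $J$ be a window of at most $m/2$ positions. Then at least one of the following holds:*

- *some set $W$ with $|W|\lesssim1$ meets every term of length $j$;*
- *all charges outside $J$ vanish with probability at most $n^{-2}$.*

*Proof.* Put $K=\lceil(\ln n)^2\rceil$ and $R=K(8K)^c$. If there are no $R$ disjoint terms of length $j$, let $W$ be the union of a maximal disjoint family.

Otherwise fix $R$ such terms, so that $m\ge R$. Generate the ordering from independent uniform times in $[0,1]$. At least $m/4$ positions lie on one side of $J$. Let $I$ be the interval of length $1/8$ at the corresponding end of $[0,1]$. By Hoeffding's inequality, all elements with times in $I$ lie outside $J$, except with probability $e^{-m/32}$.

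Split $I$ into $K$ equal pieces. A given piece fails to contain all elements of any one of the $R$ terms with probability at most $(1-(8K)^{-c})^R\le e^{-K}$.

Condition on which elements fall in each piece, and suppose every piece contains a term. Reveal the ordering from left to right. By (R2), the residual on each piece is nonzero, whatever came before it. By Lemma 5, all pieces have zero charges with probability at most $(1-\eta)^K$.

The total probability is at most $e^{-R/32}+Ke^{-K}+(1-\eta)^K\le n^{-2}$. ∎

*Proof of Lemma 3.* We prove both bounds by induction on the degree bound $j\le c$. There are at most $c$ steps, so the logarithmic losses are absorbed by $\lesssim$.

For $j=0$ the rule is zero. If $s>m/2$, both bounds are trivial. Both bounds are at least $n^{-2}$, so we may assume that Lemma 6 supplies a set $W$.

We repeatedly use one consequence of (R2). Condition on the positions of the elements of $W$, choose a stretch of consecutive positions containing none of them, and condition on the ordering outside this stretch. The order inside is then uniform, and its charges follow a rule of degree at most $j-1$.

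Let $X$ be the number of elements of $W$ in $J$. Let $a'\le a$ be the length of the maximal $W$-free stretch immediately before $J$, and define $b'\le b$ likewise after $J$. Let $\xi_i$ indicate that the position $i+1$ steps before $J$ holds an element of $W$. Then
$$\frac1{a'+s}\le\frac1{a+s}+\sum_{i=0}^{a-1}\frac{\xi_i}{i+s},$$
and similarly for $b'$.

Any $t$ specified distinct positions all hold elements of $W$ with probability at most $(|W|/m)^t$. The positions before, inside and after $J$ are disjoint. Expanding products and summing harmonic series therefore gives
$$\mathbb E\frac1{a'+s}\lesssim\frac1{a+s},\qquad \mathbb E\frac X{a'+s}\lesssim\frac s{m(a+s)},\tag{3}$$
$$\mathbb E\frac1{(a'+s)(b'+s)}\lesssim\frac1{(a+s)(b+s)}.\tag{4}$$
The bounds (3) also hold with $b$ in place of $a$. Moreover, $\Pr[X\ge i]\lesssim(s/m)^i$ for $i=1,2$.

*The bound on $P_1$.* If $X=0$, apply induction to the stretch of length $a'+s+b'$ containing $J$. This gives
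$$P_1\lesssim\frac sm+\mathbb E\frac s{a'+s+b'}\lesssim\frac sm+\frac s{\max\{a,b\}+s}\lesssim\frac sm.$$

*The bound on $P_2$.* If $X=0$, induction on the same stretch and (4) give the claim. The case $X\ge2$ contributes $\lesssim(s/m)^2$, which is within the claimed bound.

If $X=1$, the element of $W$ splits $J$ into two parts, and at least one part contains a nonzero charge. Suppose the left part does, and has length $s_1\ge1$. Apply the inductive bound on $P_1$ to the stretch of length $a'+s_1$. The conditional probability is $\lesssim s_1/(a'+s_1)\le s/(a'+s)$. The same argument applies to the right part. By (3), this case contributes
$$\lesssim\frac{s^2}m\left(\frac1{a+s}+\frac1{b+s}\right)\le\frac{2s^2}{(a+s)(b+s)}.\qquad\blacksquare$$

*Proof of Lemma 4.* The case $s=0$ is trivial. If $\rho$ is silent and the residual is nonzero, Lemma 5 gives a nonzero charge in $U$ with conditional probability at least $\eta$. The first probability is therefore at most $P_1/\eta\lesssim s/m$.

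For the second bound, induct on the degree bound $j$. As before, we may assume that $s\le m/2$ and that Lemma 6 supplies $W$. If $W$ is empty, induction applies directly.

Otherwise, sum over the last element $w$ of $W$ in the ordering and the number $t$ of elements after it. A specified $w$ occupies the specified position with probability $1/m$. Given this, the other $m-1$ elements are uniformly ordered. Let $\beta$ be the restriction of $\alpha$ to words avoiding $w$.

*Case $t<s$.* Here $w\in U$. A spread residual has a term avoiding $w$, since otherwise all its elements would be within distance one of $w$. Hence $\rho$ is silent for $\beta$, and $\beta_{\rho,U\setminus\{w\}}\ne0$. By the first bound, this has conditional probability $\lesssim s/m$. Summing over $w\in W$ and $t<s$ gives $\lesssim(s/m)^2$.

*Case $t\ge s$.* Let $\rho'$ be the sequence before $w$, and let $U'$ be the set after it. By (R1), the event forces $\alpha'=\alpha_{\rho'w,U'}$ to be spread. So $\alpha'$ has a term $\nu$ containing an element not adjacent to $w$. No term of $\alpha$ contains both that element and $w$, and therefore
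$$\beta_{\rho',U'}(\nu)=\alpha'(\nu)\ne0.$$
Also, $\rho'$ is silent for $\beta$. By the first bound, such a prefix $\rho'$ has conditional probability $\lesssim t/m$.

Fix such a prefix with $U'\cap W=\varnothing$. By (R2), $\alpha'$ has degree at most $j-1$. By induction, the rest of the event has conditional probability $\lesssim(s/t)^2$. The total is
$$\lesssim\sum_{w\in W}\sum_{t=s}^{m-1}\frac1m\cdot\frac tm\cdot\frac{s^2}{t^2}\lesssim\frac{s^2}{m^2}.\qquad\blacksquare$$

### A.2 Proofs for Section 5

*Proof of Theorem 2.* The lower bound is Theorem 1. For the upper bound, assume the inputs are distinct.

Before each round there are $m\le n$ *slots*, each an affine function of the input and earlier outputs. Earlier signs determine which slots are occupied by input values, and the rank $j$ of the desired value among them. For an integer $1\le a\le m$, we show that two layers with $O(m^2\log n/a)$ neurons reduce the number of slots to $O(a\log n)$.

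**Comparing.** There is a graph on the slots with $O(m^2\log n/a)$ edges in which any two disjoint $a$-sets are joined by an edge. A random graph with edge probability $\min\{1,3\ln n/a\}$ has both properties with positive probability. Use one neuron per edge, with the difference of the two slots as its pre-activation.

Discard an occupied slot as *too high* if these comparisons and transitivity certify that more than $j$ values are at most its value. Discard slots as *too low* symmetrically. Following Pippenger (1987), we show that $O(a\log n)$ values remain.

Let $C$ be the set of values of rank greater than $j+a$ that are not too high, and put $q=\lceil\log_2a\rceil$. Suppose $C$ contains blocks $B_0<\dots<B_q$, each of size $6a$. Set $H_0=B_0$.

Given $H_{i-1}\subseteq B_{i-1}$ with at least $5a$ elements, choose a largest $X\subseteq B_i$ with $|X|\le2a$ that has at most $2|X|$ neighbours in $H_{i-1}$. A set of size at least $a$ has more than $4a$ such neighbours, so $|X|<a$. Put $H_i=B_i\setminus X$. By maximality of $X$, every nonempty $Y\subseteq H_i$ with $|Y|\le a$ has more than $2|Y|$ neighbours in $H_{i-1}$.

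Starting from any $u\in H_q$ and doubling at each step, we find $a$ elements of $C$ certified to be at most $u$. They are adjacent to all but at most $a-1$ of the $j+a$ smallest values. Thus $u$ is too high, a contradiction. Hence $|C|<6a(q+1)$. By symmetry, at most $t=O(a\log n)$ values remain, and the signs determine the new target rank.

**Routing.** If $2t\ge m$, keep the existing slots. Otherwise create $2t$ new slots, and link each old slot to $d=O(\log n)$ independently chosen new ones. Hall's condition fails for some set of at most $t$ old slots with probability at most
$$\sum_{i=1}^t m^i(2t)^i2^{-di}<1.$$
Fix links for which it never fails.

Use one neuron per link, with the old slot as its pre-activation. Its gate passes the value exactly when the link belongs to a chosen matching of the remaining values into the new slots. The matching is a function of earlier signs. Each new slot is the sum of its incoming neurons.

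**Counting.** Put $r=\lfloor L/2\rfloor$ and $N=n^{2^r/(2^r-1)}$. Run $r-1$ rounds with $a=\lceil m^2/N\rceil$. Each uses $O(N\log n)$ neurons. After $i$ rounds,
$$m\le n^{(2^r-2^i)/(2^r-1)+o(1)}.$$
After $r-1$ rounds we have $m^2\le Nn^{o(1)}$. Two more layers compare all pairs and pass on the desired value. The network has $2r\le L$ layers and size at most $Nn^{o(1)}$. ∎
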